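# Fisher–Hartwig asymptotics for the eigenvalue counts of random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I_N$ be the number of adjacency eigenvalues of a uniform random $d$-regular graph on $N$ vertices in a fixed interval with endpoints in the bulk, for fixed $d\ge3$. We determine $\langle e^{tI_N}\rangle$ up to a factor $1+o(1)$ for every real $t$. The answer is a circular orthogonal ensemble average multiplied by the exponential of an explicit series over cycles. The formula extends to joint moments of counts and of all non-negative real powers of the modulus of the characteristic polynomial, at finitely many distinct bulk energies. It implies $\mathrm{Var}\,I_N\sim(2/\pi^2)\ln N$, a central limit theorem, and the large deviations of order $\ln N$. We also obtain $\langle I_N\rangle$ up to $o(1)$.

## 1. Introduction

The number $I_N(a,b)$ of eigenvalues of a random matrix in $(a,b]$ is a basic measure of level repulsion. Its variance grows like $N$ for independent levels and like $\ln N$ for the Gaussian ensembles [2]. Finer information is carried by $\langle e^{tI_N}\rangle$ and by the moments of the characteristic polynomial. Their asymptotics up to a factor $1+o(1)$, said to be of Fisher–Hartwig type, involve every scale between the band width and the level spacing. For invariant ensembles they are derived from the joint density of the eigenvalues [3, 4].

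Metz [1] asked how such statistics can be computed when the levels repel but their joint density is unknown, and singled out random regular graphs. He tested a replica-symmetric method on Gaussian matrices. It produces a series with a divergent harmonic part, and cutting that part at $N$ gives the right logarithm but the wrong constant. For regular graphs, Metz, Parisi and Leuzzi [5] had used the same method to predict the $O(1/N)$ correction to the mean density.

Much is known rigorously at fixed degree. Analytic linear statistics are governed by short cycles [6, 7], and smooth statistics are Gaussian on shrinking scales larger than $1/\ln N$ [8]. The local law, rigidity up to factors $N^{o(1)}$ and edge universality were proved in [9, 10], and bulk universality in [11, 12]. These results do not determine the order of the variance of $I_N$. Nor do they reach $\langle e^{tI_N}\rangle$, which is dominated by graphs of polynomially small probability.

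In this work we prove the Fisher–Hartwig formula for random regular graphs of any fixed degree $d\ge3$, at distinct bulk energies. It holds for all real exponents of the counts and all non-negative real powers of the modulus of the characteristic polynomial. The series over cycles is exact once its harmonic part is replaced by an average over the circular orthogonal ensemble (COE). For the Ihara zeta function, this is the factorisation that Keating and Snaith [3] conjectured for the Riemann zeta function. We also prove the prediction of [5] for sharp bulk intervals. We obtain no rate of convergence, and in particular not the constant term of the variance itself.

We close the edges of the graph one at a time and follow the scattering matrix of the open half-edges. This writes the determinant as a product, in the spirit of [14]. The scattering description comes from quantum graphs [15], and the separate treatment of the constant vector recalls [16]. Combining the rotation invariance of Gaussian waves with a rewiring of sampled edges is the mechanism of [11, 12]. Those works obtain Gaussianity from the entropy method of [13]. Here it comes from a hierarchy of moment equations, which applies at several energies and under the exponential weight.

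Section 2 states the results, and section 3 sets up the closing process. Section 4 derives the series over cycles, and section 5 identifies the COE. Section 6 completes the proofs and treats the main special cases. Section 7 discusses what remains open.

## 2. The eigenvalue count and its generating function

Fix $d\ge3$, put $q=d-1$, and let $M=Nd$ be even. Let $A$ be the adjacency matrix of a uniform simple $d$-regular graph on $N$ vertices, and let $\langle\cdots\rangle$ be the ensemble average. The limiting spectral density is
$$\rho_{\rm KM}(x)=\frac{d\sqrt{4q-x^2}}{2\pi(d^2-x^2)},\qquad |x|<2\sqrt q .$$
For a bulk energy write $E=2\sqrt q\cos\theta$ and $u=q^{-1/2}e^{i\theta}$, with $0<\theta<\pi$. Define $L(E)$ by
$$\begin{aligned}\mathrm{Re}\,L(E)&=\ln|\det(E-A)|-N\int\ln|E-x|\,\rho_{\rm KM}(x)\,dx,\\ \mathrm{Im}\,L(E)&=\pi I_N(-\infty,E)-\pi N\int_{-\infty}^E\rho_{\rm KM}(x)\,dx .\end{aligned}\tag{1}$$
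Take distinct bulk energies $E_1,\dots,E_r$ and complex numbers $\alpha_k$ with $\mathrm{Re}\,\alpha_k\ge0$. With the convention $0^0=1$, set
$$W=\exp\mathrm{Re}\sum_k\bar\alpha_kL(E_k),\qquad \kappa=\tfrac12\sum_k|\alpha_k|^2 .\tag{2}$$

The universal part of the answer involves an effective dimension and the Barnes function $\mathsf G$:
$$N_E=Nd\,\frac{4q-E^2}{d^2-E^2},\qquad g(\alpha)=2^{-|\alpha|^2/2}\prod_{c\in\{1,3/2\}}\frac{|\mathsf G(c+\alpha/2)|^2}{\mathsf G(c)\,\mathsf G(c+\mathrm{Re}\,\alpha)} .$$
For the part due to cycles, put
$$f(z)=\prod_k(1-z_k)^{\bar\alpha_k}(1-\bar z_k)^{\alpha_k}-1,\qquad f_*(z)=f(z)+2\,\mathrm{Re}\sum_k\bar\alpha_kz_k .$$
With $u^\ell=(u_1^\ell,\dots,u_r^\ell)$ and principal branches, define
$$\begin{aligned}\ln\mathcal A_0&=\mathrm{Re}\sum_k\bar\alpha_k\ln(1-qu_k)+\sum_{\ell\ge1}\frac{q^\ell f_*(u^\ell)-2\kappa}{2\ell},\\ \ln\mathcal A&=\ln\mathcal A_0-\sum_{\ell=1,2}\frac{q^\ell f(u^\ell)}{2\ell}.\end{aligned}\tag{3}$$
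The series converges because its non-oscillating harmonic part has been subtracted.

**Theorem 1.** *For fixed $d\ge3$, distinct bulk energies $E_k$ and $\mathrm{Re}\,\alpha_k\ge0$,*
$$\langle W\rangle=(1+o(1))\,\mathcal A\prod_{k=1}^r g(\alpha_k)\,N_{E_k}^{|\alpha_k|^2/2}\qquad(N\to\infty),$$
*locally uniformly in these parameters.*

**Theorem 2.** *For fixed $d\ge3$ and every bulk energy $E$,*
$$\lim_{N\to\infty}\langle\mathrm{Im}\,L(E)\rangle=\mathrm{Im}\Big\{\ln(1-qu)+\sum_{\ell\ge1}\frac{q^\ell}{\ell}\big[\ln(1-u^\ell)+u^\ell\big]-\sum_{\ell=1,2}\frac{q^\ell}{\ell}\ln(1-u^\ell)\Big\}.$$

The condition $\mathrm{Re}\,\alpha_k\ge0$ cannot be dropped. For example, a complete component makes all negative moments infinite at $E=-1$.

**Conventions.** We let $E_k$ and $\alpha_k$ depend on $N$ and converge, which gives the uniformity. For fixed $N$ the averages are right-continuous in the energies, so we may take the $E_k$ transcendental. Until section 6 we use the configuration model, a uniform pairing of $M$ half-edges. Constants $C,c$ may depend on $d$, on the limiting parameters, and on fixed auxiliary integers. We write $\langle X;\mathcal B\rangle=\langle X1_{\mathcal B}\rangle$.

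## 3. Closing the graph edge by edge

### 3.1. Determinants and scattering matrices

We usually suppress the index $k$. Let $V$ be the incidence matrix of vertices and half-edges, and let $\Omega=u(V^TV-1)$. For a symmetric $M\times M$ matrix $Q$, put
$$Z(Q)=\det(1-Q\Omega),\qquad R(Q)=(\Omega^{-1}-Q)^{-1}.$$
Set
$$\gamma=\frac{q-1}{2\sqrt q\sin\theta},\qquad\rho=\sqrt{1+\gamma^2}.$$
The normal matrix $\Omega^{-1}$ has eigenvalues $\bar u$ and $-q\bar u$, so $(\Omega^{-1}-i\gamma)/\rho$ is unitary.

On the ball $\|Q-i\gamma\|\le\rho$, therefore, $Z(Q)$ is a constant times $\det(1-X)$, where $X$ is a contraction affine in $Q$. The principal branch of $\mathrm{Tr}\ln(1-X)$ defines a logarithm $L(Q)$ of $Z(Q)$. It is continuous where $Z\ne0$, and we normalise it by $L(0)=0$. Define $W(Q)$ as in (2).

If $P$ is the permutation matrix of the pairing, the Ihara–Bass formula [17] states
$$Z(P)=1/\zeta(u)=(1-u^2)^{M/2-N}\det(1-uA+qu^2).$$
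For $z=u^{-1}+qu$ with $|u|<q^{-1/2}$, one also has
$$\int\ln(z-x)\rho_{\rm KM}(x)\,dx=-\ln u-(d/2-1)\ln(1-u^2).$$
Replacing $P$ by $tP$ replaces $u$ by $tu$, and then $z\to E$ from the lower half-plane as $t\uparrow1$. Hence $L(P)=L(E)$.

Call a real symmetric $Q$ a *closure* if $Q^2=1-\Pi$ for an orthogonal projection $\Pi$. Our closures have rational entries, so $Z(Q)\ne0$. With $B=Q-i\gamma$, the matrix $(R^{-1}+B)/\rho$ is unitary and $B\bar B=\rho^2-\Pi$. This gives the Ward identity
$$R\,\Pi\,\bar R=1+RB+\bar B\bar R.\tag{4}$$
The *scattering matrix* is $S=\Pi R\Pi$. By (4), both $(S-i\gamma)/\rho$ and $(S^{-1}-i\gamma)/\rho$ are unitary on the range of $\Pi$. Thus $S$ and all its compressions satisfy
$$\|S\|\le\gamma+\rho,\qquad\sum_b|S_{ab}|^2\le1+2\gamma|S_{aa}|.\tag{5}$$

If $Q'=\Pi Q'\Pi$, then
$$Z(Q+Q')=Z(Q)\det(1-Q'S),\qquad R(Q+Q')=R(1-Q'R)^{-1}.\tag{6}$$
Suppose that $Q'$ is also a closure, and compress $S$ to its range. Then $\det(1-tQ'S)$ is a constant times $\det[1-(Q'-i\gamma)^{-1}(tS-i\gamma)]$, and the subtracted matrix is a contraction for $0\le t\le1$. So $\mathrm{Im}\,L$ changes by at most $\pi\,\mathrm{rank}\,Q'$. Since $\mathrm{Re}\,\alpha_k\ge0$, there is $C_0\ge1$ with
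$$W(Q+Q')^2\le e^{C_0\,\mathrm{rank}\,Q'/2}\,W(Q)^2.\tag{7}$$

Now reveal the pairs in uniformly random order. At *stage* $m=M,M-2,\dots,0$, a set $O_m$ of $m$ half-edges is still open. Let $\mathcal H_m$ be the space of vectors on $O_m$ with zero sum, and let $\Pi_m$ project onto it. Let $P_m$ swap the closed pairs and equal $\mathbf 1\mathbf 1^T/m$ on $O_m$.

Then $P_m^2=1-\Pi_m$. The increments $P_{m-2}-P_m$ are closures of rank at most two with mutually orthogonal ranges. Write $L_m,W_m,R_m,S_m$ for the quantities attached to $P_m$. We have $L_M=\ln(1-qu)$ and $W_0=W$.

### 3.2. One step

Let $I=\{i,j\}$ be the next pair, $\mathbb E'$ the average over it, and $\Delta$ the resulting increment. We may assume that $m$ is large, since boundedly many steps are covered by (7).

Let $\sigma$ swap $i$ and $j$. Between vectors of zero sum, $P_{m-2}-P_m$ acts as $\hat\sigma=\sigma+\mathbf 1_I\mathbf 1_I^T/(m-2)$. So (6) becomes
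$$\begin{gathered}\Delta L=\ln\det(1-\hat\sigma S_{II}),\\ S'=\Pi_{m-2}\big[S+S_{\cdot I}(\hat\sigma^{-1}-S_{II})^{-1}S_{I\cdot}\big]\Pi_{m-2}.\end{gathered}\tag{8}$$
The bracket has zero row sums. Each projection therefore replaces a basis vector $e_a$ by $e_a+(e_i+e_j)/(m-2)$, which we call *recentring*. Let $w=\exp\mathrm{Re}\sum_k\bar\alpha_k\Delta L^k$ be the step weight; it is bounded.

The rest of this subsection applies to any *state*, meaning the compression to $\mathcal H_m$ of the scattering matrices of a closure whose kernel contains $\mathcal H_m$. Put $v_a=(S^k_{aa})_k\in\mathbb C^r$ and $\vartheta=|S_{ij}|+|v_i||v_j|$.

Call the step *regular* if $\vartheta\le1/8$. Inverting the $2\times2$ matrix in (8) then gives
$$\begin{aligned}S'_{ab}-S_{ab}={}&c_1(S_{ai}S_{jb}+S_{aj}S_{ib})+c_2(S_{ai}S_{jj}S_{ib}+S_{aj}S_{ii}S_{jb})\\&+O\big((|S_{aI}|+|S_{bI}|)/m+m^{-2}\big).\end{aligned}\tag{9}$$
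Here $c_1,c_2=1+O(\vartheta)$ do not depend on $a,b$, and the error has trace $O(1/m)$. In every step, $|w-1|\le C(\vartheta+1/m)$.

We follow the observables
$$T=\sum_av_a,\quad Y=\sum_a|v_a|^2,\quad \Phi_\phi=mx_\phi=\sum_{a,b}\phi(S_{ab}),\quad\Upsilon=\sum_{k,a}|G^k_{aa}|^2,$$
where $G^k=(S^k)^2$. For a fixed integer $J\ge2$, the function $\phi$ runs over the monomials in $z_k,\bar z_k$ of degrees $2,\dots,2J$, other than the $|z_k|^2$. Write $x_2=\sum_k|x_{z_k^2}|$ and $x_4=\sum_kx_{|z_k|^4}$.

We also need a truncation $Y_\epsilon$ of $Y$, in which $|v_a|^2$ is replaced by $2\epsilon|v_a|-\epsilon^2$ when $|v_a|>\epsilon$. Put
$$\hat v_a=v_a\min(1,\epsilon/|v_a|),\qquad F=S\,\mathrm{diag}(\overline{\hat v_a})\,S,\qquad\chi_i=\min\Big(1,\sum_{k,a}|S^k_{ai}|^4\Big).$$

Finally, let $\eta$ be the sum of $m^{-1/2}$, $|S_{ij}|$, $(\sum_a|S_{ai}S_{aj}|^2)^{1/2}$ and $|(SDS)_{ij}|$, where $D$ runs over the finitely many bounded diagonal matrices in use. Then $\eta\le C$ and $\mathbb E'\eta^2\le C/m$, even with $i$ or $j$ fixed. Set
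$$\mathcal E=\eta^2+(\eta+|v_i||v_j|)(|v_i|+|v_j|)+\sqrt Y/m .$$

**Lemma 1.** *The increments of $T,Y_\epsilon,\Phi_\phi,\Upsilon$ are bounded, and*
$$\Delta T=2G_{ij}+(G_{ii}-1)v_j+(G_{jj}-1)v_i+O(\mathcal E),\tag{10}$$
$$\mathbb E'\Delta\Phi_\phi=2x_\phi^2-4x_\phi+O\big(\sqrt{(1+Y)/m}\big),\tag{11}$$
$$\mathbb E'\Delta\Upsilon\le-6\Upsilon/m+C\big(x_2+x_4+\sqrt{(1+Y)/m}\big).\tag{12}$$
*If $|v_i|,|v_j|\le\epsilon$, then*
$$\Delta Y_\epsilon\le-(1-\chi_j)|v_i|^2-(1-\chi_i)|v_j|^2+2\,\mathrm{Re}\sum_k(2F_{ij}+v_jF_{ii}+v_iF_{jj})+C\mathcal E.\tag{13}$$

*Proof.* By Schur's inequality, entrywise products of matrices of bounded norm have bounded norm. Hence all the observables are Lipschitz in the trace norm. Since $S'-S$ has bounded rank and norm, the increments are bounded. This also proves (10) and (13) in irregular steps, where $\mathcal E\ge c$.

In a regular step, the trace of (9) gives (10). For (13), a change $h_a$ in $v_a$ raises the corresponding term of $Y_\epsilon$ by at most $2\,\mathrm{Re}\,\overline{\hat v_a}\cdot h_a+|h_a|^2$. The linear part gives the terms in $F$. By (9) and (5), $\sum_a|h_a|^2\le\chi_i|v_j|^2+\chi_j|v_i|^2+C\mathcal E$. Removing $i$ and $j$ subtracts $|v_i|^2+|v_j|^2$.

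For (11) and (12), we may replace $S'$ by the restriction of $\hat S=S+S_{\cdot I}\sigma S_{I\cdot}$ to $O_{m-2}$. The trace-norm error is $O(\|S_{II}\|+m^{-1/2})$, whose mean is $O(\sqrt{(1+Y)/m})$. Removing two rows and columns contributes $-4x_\phi$ to (11).

Expanding $\phi(\hat S_{ab})$ and averaging gives a sum, over the ways of distributing the factors of $\phi$ among $\phi_1,\phi_2,\phi_3$, of
$$m^{-2}\sum_{a,b}(H_1)_{ab}(H_2H_3)_{ab}(H_3H_2)_{ab},\qquad(H_l)_{ab}=\phi_l(S_{ab}).$$
The cases $\phi_1=\phi$, $\phi_2=\phi$ and $\phi_3=\phi$ give $\Phi_\phi+2x_\phi^2$. If $\phi_2$ and $\phi_3$ are both non-constant, the term is $O(1/m)$ by Cauchy–Schwarz. If only $\phi_3$ is constant, it equals $m^{-2}(H_2\mathbf 1)^TH_1H_2\mathbf 1=O(1/m)$, and similarly for $\phi_2$. This proves (11).

To the same precision,
$$G'-G=G_{\cdot I}\sigma S_{I\cdot}+S_{\cdot I}\sigma G_{I\cdot}+S_{\cdot I}(\sigma G_{II}\sigma-1)S_{I\cdot}.\tag{14}$$
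On the diagonal, the part $S_{ai}^2(G_{jj}-1)+S_{aj}^2(G_{ii}-1)$ contributes at most $-4\Upsilon/m+C(x_2+x_4)$ to $\mathbb E'\Delta\Upsilon$. The other parts contribute $O(m^{-1/2})$, as for $\eta$. Removing $i,j$ contributes $-2\Upsilon/m$. ∎

Put $\xi_\phi=q\phi(u)$. The energies are distinct and in the bulk, so $|\xi_\phi|\le1$ and $\xi_\phi\ne1$. The function
$$x^0_\phi(m)=\frac{m\xi_\phi}{M-(M-m)\xi_\phi}=O(m/M)$$
satisfies $\Delta(mx^0_\phi)=2(x^0_\phi)^2-4x^0_\phi+O(1/M)$.

Let $y$ be the vector with components $\Phi_\phi-mx_\phi^0$ and $c_3(\Upsilon-C_3m^2/M)_+$, where $C_3$ is large and $c_3$ is small. Then $|\Delta(|y|^2/m)|\le C(1+|y|)/m$, and (11) and (12) give
$$\mathbb E'\Delta\frac{|y|^2}m\le-\Big(4-\frac{Cm}M-\frac{C|y|}m\Big)\frac{|y|^2}{m^2}+\frac{C(1+Y)}m.\tag{15}$$
Initially $S_M=\Omega-qu\mathbf 1\mathbf 1^T/M$, so $T$, $Y$ and $y$ are $O(1)$.

## 4. The series over cycles

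### 4.1. Control of rare graphs

A rare state at stage $m$ might gain a weight $e^{Cm}$, so ordinary concentration is not sufficient. To obtain upper bounds, we allow an adapted rule to *skip* steps. A skipped increment is omitted from the closure, and the state is only compressed to $\mathcal H_{m-2}$.

Put $w_*=w^2$ in performed steps and $w_*=e^{C_0}$ in skipped ones. Adding the omitted increments at the end and using (7), we get, for any rule,
$$(W_n/W_m)^2\le\prod w_*\qquad(n\le m).\tag{16}$$

**Lemma 2.** *For every $\delta>0$ there are a constant $C_\delta$ and a rule such that, from any state at stage $m$ and over any given number of steps, the mean of $\prod w_*$ is at most $C_\delta\exp(C_\delta\sum_a|v_a|+\delta m)$.*

*Proof.* Let $Y'=\sum_{k,a}(\epsilon^2+|S^k_{aa}|^2)^{1/2}$. Take $a_0\ge16C_0^2$ and skip when $|v_i||v_j|>1/a_0$. In a skipped step,
$$C_0+a_0\Delta Y'\le C_0-2\sqrt{a_0}+Ca_0m^{-1/2}\le Ca_0m^{-1/2}.$$

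In a performed regular step, apply Taylor's formula to the first term of (9), and the Lipschitz constant $1$ to the others. By (5), the terms $S_{ai}^2S_{jj}$ have total modulus at most $(1+C|v_i|)|S_{jj}|$, while removing $j$ subtracts at least $|S_{jj}|$. Hence $\Delta Y'\le C|v_i||v_j|+C_\epsilon\eta$. This also holds in a performed irregular step, where $\eta\ge1/16$.

Since $a_0|v_i||v_j|\le1$ in performed steps,
$$\mathbb E'\,w_*e^{a_0\Delta Y'}\le1+Ca_0(Y'/m)^2+C_{a_0,\epsilon}\,m^{-1/2}.$$
At the first stage $l$ with $a_0Y'\ge C_0l$, skip all remaining steps, at a cost of at most $e^{a_0Y'}$. Before that stage the middle term is at most $C/a_0$. So the mean is at most $\exp(a_0Y'+Cm/a_0+C_{a_0,\epsilon}\sqrt m)$, with $Y'$ evaluated initially. Choose $a_0$ large and then $\epsilon$ small. ∎

Next consider the rule that skips when $\max(|v_i|,|v_j|)>\epsilon$. We take $\epsilon\le\epsilon_0$, where $\epsilon_0$ bounds all $|v_a|$; for $\epsilon=\epsilon_0$ nothing is skipped. Define
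$$\Theta=e^{a_1m/M}\Big[\lambda Y_\epsilon+\nu\Big(\sqrt{1+|T|^2}+\frac{|y|^2}m\Big)\Big],$$
$$p=\frac1m\sum_a\min(\lambda|v_a|^2,1),\qquad\mathfrak r=p+\nu\Big(\frac{|T|}m+\frac{|y|^2}{m^2}\Big).$$

**Lemma 3.** *There are positive constants $a_1,\nu,\lambda_0$ with the following property. For each $\Lambda\ge2C_0$ there is $\delta(\Lambda)>0$, independent of $\epsilon$, such that if $\lambda=\Lambda/\epsilon^2\ge\lambda_0$ and $\Theta\le\delta(\Lambda)m$, then*
$$\mathbb E'\,w_*e^{\Delta\Theta}\le1+C_{\lambda,\Lambda}/m-\mathfrak r/20 .$$
*The same holds with $w$ in place of $w^2$.*

*Proof.* Put $\beta=e^{a_1(m-2)/M}$. Write $\mathfrak e$ for any error bounded by $C_\Lambda\delta^{1/4}p+C_{\lambda,\Lambda,\delta}/m$, where the constants may depend on $a_1,\nu$. For small $\delta$ we have
$$p\le\delta,\qquad Y\le Cmp,\qquad\frac1m\sum_a\sqrt\lambda\,|\hat v_a|\le\sqrt p+\sqrt\Lambda\,p\le2\sqrt p .$$
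A step is skipped with probability at most $2p$. Also $x_2+x_4+\Upsilon/m\le Cm/M+C\sqrt{\delta/\nu}$.

Ignore at first the change of the prefactor in $\Theta$. We split $w_*e^{\Delta\Theta}$ into three factors and use $X_1X_2X_3-1\le\frac13\sum_l(X_l^3-1)$.

*The weight.* Let $X_1=w^2$ (or $w$) in performed steps, and $X_1=1$ otherwise. In performed steps, $X_1^3-1$ is real-linear in $S_{ij}$ up to $O(\eta^2+|v_i||v_j|)$. The rows of $S$ sum to zero, so $\mathbb E'X_1^3-1\le Cp/\lambda+\mathfrak e$.

*The diagonal.* Let $X_2=\exp(\beta\lambda\Delta Y_\epsilon+C_01_{\rm skip})$. Then $X_2\le e^{\beta(h-h_0)}$, with the following choices.

- In a performed step, $-h_0/\lambda$ is the sum of the first two terms of (13), and $h/\lambda$ is the rest.
- In a skipped step, $h_0=\Lambda/2$ and $h=C\lambda(1+\sqrt Y)/m$.

In both cases $\min(h_0,1)\ge\frac12(1-\chi_j)\min(\lambda|v_i|^2,1)$. Moreover $\mathbb E'\min(h_0,1)\le2p$.

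We have $\|F\|\le C\epsilon$ and $\lambda\,\mathbb E'|F_{ii}|^2\le C_\Lambda p$. Thus $h$ is the sum of a term bounded by $C_\Lambda$, with mean square at most $C_\Lambda p^2$, and a term bounded by $C_\lambda\eta$. Taylor's formula and Cauchy–Schwarz give
$$\tfrac13(\mathbb E'X_2^3-1)\le-\tfrac14\mathbb E'\min(h_0,1)+\beta\,\mathbb E'h+\mathfrak e.$$
In $\mathbb E'h$, the terms $\mathcal E$ and $F_{ij}$ contribute $\mathfrak e$, the latter because $F\mathbf 1=0$. The remaining terms factorise over $i$ and $j$, up to $C_\lambda/m$. Since
$$\sqrt\lambda\,|\mathrm{Tr}\,F|/m\le\sqrt{p\Upsilon/m}+C_\Lambda p,$$
they contribute at most $Cp\sqrt{\Upsilon/m}+\mathfrak e$. Hence
$$\tfrac13(\mathbb E'X_2^3-1)\le-p/8+C\beta p\sqrt{m/M}+\mathfrak e.$$

*The other observables.* Let $X_3$ be the remaining factor. By (10),
$$\mathbb E'\Delta T^k=\frac2m(x_{z_k^2}-1)T^k+O(p+1/m),\qquad\mathbb E'|\Delta T|^2\le C(p+1/m).$$
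Skipping adds at most $Cp$ to (15). If $\beta\nu$ and $\delta$ are small, it follows that
$$\tfrac13(\mathbb E'X_3^3-1)\le\beta\nu\Big[-\Big(1-\frac{Cm}M\Big)\Big(\frac{|T|}m+\frac{|y|^2}{m^2}\Big)+Cp+\frac Cm\Big].$$

Given $a_1$, choose $\nu$ small, $\lambda_0$ large and then $\delta$ small. The three bounds sum to at most
$$-\mathfrak r/10+C\beta\sqrt{m/M}\,\mathfrak r+C_{\lambda,\Lambda}/m,$$
with $C$ independent of $a_1$. The change of the prefactor contributes a factor at most $1-a_1\beta(m/M)\mathfrak r$. For large $a_1$ we have $e^{a_1x}(C\sqrt x-a_1x)\le1/20$ on $[0,1]$, which finishes the proof. ∎

We use Lemma 3 twice. First take $\Lambda=2C_0$ and follow its rule until the first stage $l$ with $\Theta>\delta l$. At that stage
$$\sum_a|v_a|\le\epsilon l+Y_\epsilon/\epsilon\le\epsilon(1+1/\delta)\Theta.$$
Switch to the rule of Lemma 2, with $\delta/2$. Because $\delta$ does not depend on $\epsilon$, we can fix $\epsilon$ so small that the remaining product has mean at most $Ce^\Theta$. This fixes $\lambda$. By (16) and optional stopping, for every state at stage $m$,
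$$\big\langle(W_n/W_m)^2\,\big|\,\text{stage }m\big\rangle\le Cm^Ce^{\Theta_m}.\tag{17}$$

From now on we keep this $\lambda$ but take $\epsilon=\epsilon_0$. This only increases $\Theta$, so (17) remains true. Lemma 3 now concerns the actual process. With a new $\delta>0$, it gives
$$\mathbb E'\,we^{\Delta\Theta}\le1+(C-c\Theta)/m\qquad\text{if }\Theta\le\delta m.\tag{18}$$

### 4.2. The mean weight

Write $[X]=M^{-\kappa}\langle X\rangle$. Let $\mathcal G_m$ be the event that $\Theta_l\le\delta l$ for all $l>m$.

**Proposition 4.** *There is $m_0$ such that, for $m_0\le m\le M$ and $n\le m$,*
$$[W_me^{\Theta_m};\mathcal G_m]\le Cm^{-\kappa},\qquad[W_n;\mathcal G_m^c]\le Ce^{-cm},\qquad[W_n^2/W_m;\mathcal G_m]\le m^C.\tag{19}$$
*Moreover,*
$$\lim_{m\to\infty}\limsup_{N\to\infty}\big|m^\kappa[W_m]-\mathcal A_0\big|=0.\tag{20}$$

*Proof.* Let $c_\phi$ be the Taylor coefficients of $f$, and let $f_J$ be its Taylor polynomial of degree $2J-1$. The coefficient of $|z_k|^2$ is $|\alpha_k|^2$. From (8),
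$$\begin{aligned}w={}&1+f_J(S_{ij})-\mathrm{Re}\sum_k\bar\alpha_kS^k_{ii}S^k_{jj}+O\Big(\sum_k|S^k_{ij}/0.8|^{2J}\Big)\\&+O\big(\vartheta|v_i||v_j|+\|S_{II}\|/m\big).\end{aligned}$$
The first error constant is independent of $J$, because the series of $f$ converges absolutely at radius $0.8$. If some $|S^k_{ij}|>0.8$, or if $|v_i||v_j|>0.01$, the formula holds because $w$ is bounded.

Average this formula, using $\sum_{i\ne j}S_{ij}=-T$ and, from (4), $\sum_{i,j}|S^k_{ij}|^2=m+O(1+|T|)$. We obtain
$$\mathbb E'w=1+\omega_m+O(\epsilon_J/M)+O\big(m^{-3/2}(1+\Theta^2)\big),\tag{21}$$
$$\omega_m=\frac1m\Big(2\kappa+\sum_{\deg\phi<2J}c_\phi x^0_\phi(m)\Big).$$
Here $\epsilon_J=(0.64\,q)^{-J}\to0$, and its error constant is independent of $J$.

Put $\mathcal Z_m=[W_m;\mathcal G_m]$ and $\mathcal Y_m=[W_me^{\Theta_m};\mathcal G_m]$. By (21) and (18), for any fixed $K$ and large $m$,
$$\mathcal Z_{m-2}=\big(1+\omega_m+O(\epsilon_J/M)\big)\mathcal Z_m+O(m^{-3/2})\mathcal Y_m,$$
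$$\mathcal Y_{m-2}\le(1-K/m)\mathcal Y_m+C_K\mathcal Z_m/m .$$
We have $|\omega_m|\le C/m$ and $\Theta_M=O(1)$. With $K$ large, downward induction gives $\mathcal Y_m\le C\mathcal Z_m$ for $m\ge m_0$. Therefore
$$\mathcal Z_m=M^{-\kappa}W_M\exp\Big(\sum_{l>m}\omega_l+O(\epsilon_J)+O_J(m^{-1/2})\Big).$$
The sum is over even $l$ and equals
$$\kappa\ln\frac Mm-\frac12\sum_{\deg\phi<2J}c_\phi\ln(1-\xi_\phi)+O\Big(\frac1m+\frac mM\Big).$$

This proves the first bound in (19), and (17) gives the third. For the second, sum over the first stage $l$ with $\Theta_l>\delta l$. By (17) and Jensen's inequality, that stage contributes at most $Cl^Ce^{-\delta l/2}\mathcal Y_l$.

Finally let $N$, then $m$, then $J$ tend to infinity. Expanding $\ln(1-\xi_\phi)$ gives the series (3), which proves (20). ∎

By Cauchy–Schwarz, (19) lets us pass from one weight to another. For any event $\mathcal B$ and $n\le m$,
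$$[W_n;\mathcal B]\le Ce^{-cm}+m^C[W_m;\mathcal B]^{1/2}.\tag{22}$$

## 5. The circular ensemble at the last edges

In this section $J=2$, and $[\cdots]$ includes the limit $N\to\infty$ along an arbitrary free ultrafilter. It suffices to identify the limit for each such ultrafilter.

Events $\mathcal B_m$ are *negligible* if $[W_m;\mathcal B_m]=O(m^{-D})$ for all $D$. We write $X\prec m^{-a}$ if $|X|>m^{-a+\epsilon}$ is negligible for every $\epsilon>0$. By (19), $\Theta\prec1$. Hence $T,Y\prec1$ and $x_\phi\prec m^{-1/2}$.

### 5.1. The size of the entries

**Lemma 5.** *We have $\max_{a,b}|S^k_{ab}|\prec m^{-1/2}$. The same holds for any product $G$ of two of the matrices $S^k,\bar S^k$ that are not conjugates of each other.*

*Proof.* Fix a large even $p$ and a small $\epsilon$, and let $H=\sum_{k,a,b}|S^k_{ab}|^p$. We work on the event $\Theta\le m^\epsilon$, where $H\le Cmx_4\le m^{0.6}$. An irregular step has probability at most $C(H+H^2)/m^2$ and changes $H$ by $O(1)$.

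On regular steps avoiding $a$ and $b$, the increment $h_{ab}$ in (9) satisfies
$$|\mathbb E'wh_{ab}|\le Cm^{-3/2+\epsilon},\qquad\mathbb E'|h_{ab}|^2\le Cm^{-2+\epsilon},\qquad\sum_{a,b}\mathbb E'|h_{ab}|^p\le C\frac{H^2}{m^2}+Cm^{1-p}.$$
For the first bound, the zero row sums give $\mathbb E'S_{ai}S_{jb}=O(m^{-2})$. The other terms are bounded by Cauchy–Schwarz, using $\mathbb E'\vartheta^2\le C/m$.

A given index is removed with weighted probability $(2+o(1))/m$. Expand $|S_{ab}+h_{ab}|^p$ to second order, and apply Young's inequality and (21). For $e_m=m^\kappa[W_mH]$ this gives
$$e_{m-2}\le(1-1.8/m)\,e_m+Cm^{1-p/2+p\epsilon}.$$
Iterate from a stage $l$. Its contribution is $O((m/l)^{0.9}l^{0.6})$, which vanishes as $l\to\infty$. So $e_m\le Cm^{2-p/2+p\epsilon}$, and Markov's inequality proves the first claim.

Given this, (14) holds entrywise for $G$, with its first factor on the left and its second on the right. The error is $\prec m^{-1}(|G_{aI}|+|G_{Ib}|)+m^{-3/2}$. Also $w-1\prec m^{-1/2}$. The increment of $G_{ab}$ therefore satisfies
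$$\mathbb E'wh_{ab}-\frac2m\Big(\frac{\mathrm{Tr}\,G}m-1\Big)G_{ab}\prec m^{-3/2},\qquad\mathbb E'|h_{ab}|^2\prec m^{-2},\qquad\sum_{a,b}\mathbb E'|h_{ab}|^p\prec m^{1-p/2}.$$
Here $\mathrm{Tr}\,G/m$ is one of the $x_\phi$, so it is small. The same iteration applies to $\sum|G_{ab}|^p\le Cm$, with $p/2$ in place of $1.8$ and $C\epsilon$ in place of $\epsilon$. ∎

### 5.2. A symmetry that holds to all orders

Call the first $n/2$ revealed edges *probes*. Given the graph at stage $m$, they are a uniform sample of its closed edges. We may therefore equally regard them as the edges closed just before stage $m$.

Let $\mathcal H$ be the space of zero-sum vectors on their $n$ half-edges, and let $P$ now denote their pairing. Put $\Sigma_k=(P-i\gamma_k)^{1/2}$. This matrix acts edge by edge, and $\Sigma_k\bar\Sigma_k=\rho_k$. Let $\mathsf R$ be the compression of $R_m$ to $\mathcal H\oplus\mathcal H_m$.

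By (6), $\mathsf R$ is a compression of $S_{m+n}(1-\hat PS_{m+n})^{-1}$, where $\hat P=P+\mathbf 1\mathbf 1^T/m$ is supported on the probes. Since $W_m\le C_nW_{m+n}$, Lemma 5 shows that the entries of $\mathsf R$ are $\prec m^{-1/2}$. So are the entries of the non-conjugate products with $\Pi_m$ inserted between the two factors. In addition, $\|\mathsf R\|\le C_4$ outside a negligible event.

For real orthogonal maps $o_k$ of $\mathcal H$, put $h_k=\Sigma_k^{-1}o_k\Sigma_k$, extended by the identity on $\mathcal H_m$. This matrix is unitary and satisfies $h_k^T(P-i\gamma_k)h_k=P-i\gamma_k$. Consequently, $\mathsf R^k\mapsto h_k\mathsf R^kh_k^T$ preserves the Ward identity (4). It also leaves $w$ unchanged and commutes with the update (8), in which only open indices are recentred.

A *monomial* $\Gamma$ will mean a product of entries of the $\mathsf R^k$ and $\bar{\mathsf R}^k$. Each index is either a fixed vector of a real orthonormal basis of $\mathcal H$ or a *vertex*. The vertices are averaged over distinct elements of $O_m$.

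**Lemma 6.** *For every monomial, every choice of the $o_k$ and every $D$,*
$$\delta_m(\Gamma):=m^\kappa\big[W_m\big(\Gamma(\mathsf R)-\Gamma(h\mathsf Rh^T)\big);\|\mathsf R\|\le C_4\big]=O(m^{-D}).$$

*Proof.* Let $e$ be the number of factors of $\Gamma$. Call a vertex *free* if it occurs exactly twice and the two occurrences are not in mutually conjugate matrices. Let $b$ count the free vertices, and put $|\Gamma|=e/2+b/10$. We first claim that
$$|\delta_m(\Gamma)|\le m^{-|\Gamma|+o(1)}.\tag{23}$$
Choose at least $b/3$ free vertices, no two of which share a factor. Summing over one of them produces an entry of a non-conjugate product, or a trace. Either gains $m^{-1/2}$ over the entrywise bound. Distinctness is handled by inclusion–exclusion: merging $t\ge2$ chosen vertices gains $m^{1-t}\le m^{-t/2}$, and merging one with an unchosen vertex gains $m^{-1}$. This proves (23).

Now expand $w\,\Gamma(\mathsf R_{m-2})$ by (8) in powers of $\hat\sigma$, far enough that the remainder is $O(m^{-D})$. Each term is $O(m^{-t})$ times a monomial $\Gamma'$, which may contain the new vertices $i,j$. Define its *gain* as $t+|\Gamma'|-|\Gamma|$.

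Each $\hat\sigma$ adds one factor. Its part $\sigma$ adds one occurrence of $i$ and one of $j$, both in the same matrix, and leaves the old occurrences unchanged. Each recentring costs $1/m$ and destroys at most one old free vertex. The gain is therefore at least $1.1$, except for $\Gamma$ itself and the following two cases.

*(a) Just one $\sigma$, or just one recentring.* The gain is at least $0.5$, and a new vertex occurs exactly once. Since rows sum to zero, its average is $O(1/m)$ times a sum of terms in which it is merged with another vertex. This adds at least $0.9$ to the gain.

*(b) Just two $\sigma$'s, in mutually conjugate matrices.* The gain is $1$. Sum over $i$ using (4). The terms linear in $\mathsf R$, the entry $-1/m$ of $\Pi_m$, and the corrections for distinctness each add at least $0.3$. Only a Kronecker delta remains. It removes two factors, destroys no free vertex, and does not lower the gain.

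If those two factors were $|S^k_{ij}|^2$ from $w$, we recover $\Gamma$, with total coefficient $2\kappa/m+O(m^{-2})$. This cancels the change in $m^\kappa$ up to $O(m^{-2})$. Otherwise, sum over $j$ in the same way. The only term whose gain may stay below $1.1$ then has $e-2$ factors.

All these identities hold for $h\mathsf Rh^T$ as well, and the cut-offs cost $O(m^{-D})$. Thus
$$\delta_{m-2}(\Gamma)-\delta_m(\Gamma)=\sum O(m^{-t})\,\delta_m(\Gamma')+O(m^{-D}).$$
The sum is finite. Each term either has gain at least $1.1$, or has gain at least $1$ and fewer factors than $\Gamma$.

Suppose that $|\delta_m(\Gamma)|\le m^{-|\Gamma|-a+o(1)}$ for all $\Gamma$. The empty monomial has $\delta_m=0$, and $\delta_m(\Gamma)\to0$ for the others by (23). Summing the recursion from infinity and inducting on $e$ improves $a$ to $a+0.1$. Start from $a=0$ and repeat. ∎

### 5.3. Gaussian amplitudes on the probes

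Let $\mathcal W_m$ be the block of $\mathsf R$ that maps $\mathcal H_m$ to $\mathcal H$.

**Lemma 7.** *Fix $m$ and $n\ge4$. For large $l$, condition on the whole graph and on the order of its last $l/2$ edges, leaving the probes random. Then $\Sigma_k\mathcal W^k_m=\Xi^kX^k$, where $X^k$ does not depend on the probes and $\Xi^k$ is a real $(n-1)\times2m$ matrix. As $l\to\infty$, the conditional law of $\Xi=(\Xi^k)_k$ tends to the standard Gaussian law, outside an event whose $W_m$-weight tends to zero.*

*Proof.* Since $N\to\infty$ first, the probes may be treated as independent. By (22), events negligible at stage $l$ have vanishing $W_m$-weight.

*Real coordinates.* For a closed oriented edge $e$, let $\mathcal W(e)$ consist of the two rows $(e_a-\mathbf 1_{O_l}/l)^TR_l\Pi_l$, $a\in e$. Let $\Sigma'$ be a symmetric square root of $S_l-i\gamma$ on $\mathcal H_l$, with $\Sigma'\bar\Sigma'=\rho$. Identity (4) gives $\mathcal W(e)\bar\Sigma'^2=\bar\Sigma^2\,\overline{\mathcal W(e)}$. Hence
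$$\Psi(e)=\Sigma\,\mathcal W(e)\,\bar\Sigma'$$
is real. Stacking these rows over the probes and projecting onto $\mathcal H$ gives $\Psi=\Sigma\mathcal W_l\bar\Sigma'$.

By Lemma 5 at stage $l+2$, $\|\Psi(e)\|\le C$ except on a fraction $\prec l^{-D}$ of the edges. When computing moments we set $\Psi(e)=0$ on those edges.

*Invariant moments.* Let $\mu_p$ be the conditional mean of $\Psi^{\otimes p}$, with all energies included. If $\Psi'$ comes from a second set of probes, then $\|\mu_p-o^{\otimes p}\mu_p\|^2$ is the conditional mean of
$$2(\Psi\cdot\Psi')^p-2(o\Psi\cdot\Psi')^p,\qquad\Psi\cdot\Psi'=\sum_k\rho_k^2\,\mathrm{Tr}\,\mathcal W^k_l(\mathcal W'^k_l)^\dagger .$$
The first power is a combination of monomials with coefficients $O(l^p)$, and the second is its image under $o\oplus1$. Lemma 6, applied to both sets of probes together, gives
$$\|\mu_p-o^{\otimes p}\mu_p\|\prec l^{-D}\qquad\text{for all }D.\tag{24}$$

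*Non-degeneracy.* Temporarily use $l^3$ probe half-edges. By Lemma 5 and (22), outside a negligible event the entries of $S=S_{l+l^3}$ are at most $l^{-1.4}$. Let the real unit vector $e_0$ span $\mathcal H_{l+l^3}\ominus(\mathcal H\oplus\mathcal H_l)$. The compression of $S$ to $\mathcal H_l\oplus\mathbb Ce_0$ has norm $o(1)$. So $S^0=S(1-e_0e_0^TS)^{-1}$ is bounded, and its compression to $\mathcal H_l$ is $o(1)$.

Closing the probes gives
$$S_l=\Pi_lS^0\Pi_l+\Pi_lS^0P\,\mathcal W_l .$$
Since $\|S_lx\|\ge(\rho-\gamma)\|x\|$ on $\mathcal H_l$, it follows that $\|\mathcal W_lx\|\ge c\|x\|$. Averaging over the probes shows that, outside a negligible event,
$$\mathrm{Var}_e\big(\Psi^k(e)x\big)\ge cl^{-3}\|x\|^2\qquad\text{for all real }x\in\mathcal H_l.\tag{25}$$

*Conclusion.* By (6), $\mathcal W_m=\mathcal W_l(\Pi_m+(P_m-P_l)R_m\Pi_m)$. So $\Sigma\mathcal W_m=\Psi X'$, where $X'$ has rank below $m$ and does not depend on the probes.

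Choose a real $2m$-dimensional space containing the real and imaginary parts of the columns of $X'$. Let the columns of $X_0$ be a basis of it, orthonormal for half the variance form in (25). Then $\|X_0\|\le Cl^{3/2}$. Put $\Xi=\Psi X_0$, and let $\Xi(e)$ be $\Psi(e)X_0$ minus its mean. Because orientations are uniform, that mean disappears under the projection onto $\mathcal H$. By (24), the moments of $\Xi$ are invariant up to $O(l^{-D})$.

Apply this with four probes to compare $\sum_ja_j\Xi(e_j)$ for the two choices
$$a=(1,-1,0,0)/\sqrt2,\qquad a=(3,-1,-1,-1)/\sqrt{12}.$$
For every $p\ge3$, the two values of $\sum_ja_j^p$ differ. By induction on $p$, all cumulants of $\Xi(e)$ of order at least three tend to zero.

Every limit of $\Xi$ is therefore centred Gaussian, with covariance invariant under the separate rotations $o_k$. Together with our normalisation, this makes it the standard Gaussian. ∎

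### 5.4. Identification of the limit

Put $\tilde L_n=L(P_n+i\gamma\Pi_n)$, with corresponding weight $\tilde W_n$. On $\mathcal H_n$ define the symmetric unitary matrices
$$U_n=\rho(S_n^{-1}-i\gamma)^{-1},\qquad\hat U_n=\Sigma U_n\Sigma/\rho,$$
where $\Sigma$ refers to the pairing $P$ of the last $n$ half-edges. Continuing the logarithm along segments in (6) gives
$$L_0=\tilde L_n+\mathrm{Tr}\ln(1-\hat U_n),\qquad L_n=\tilde L_n+\mathrm{Tr}\ln(1+i\gamma U_n/\rho).\tag{26}$$
In particular, $\tilde W_n/W_n$ is bounded above and below for fixed $n$. Label $O_n$ at random, and let $\pi_n$ be the finite measure defined by $\int\varphi\,d\pi_n=[\tilde W_n\varphi(U_n^1,\dots,U_n^r)]$ for continuous $\varphi$.

We use the Morris integral [3, 18]. For $U$ in the COE of dimension $n$ and $\mathrm{Re}(a+b)>-1$, the mean of $\exp(a\,\mathrm{Tr}\ln(1-U)+b\,\mathrm{Tr}\ln(1-\bar U))$ is
$$\mathcal M_n(a,b)=\prod_{j=0}^{n-1}\frac{\Gamma(1+j/2)\,\Gamma(1+j/2+a+b)}{\Gamma(1+j/2+a)\,\Gamma(1+j/2+b)}.\tag{27}$$
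The factors are $1+2ab/j+O(j^{-2})$. Separating even and odd $j$ gives $\mathcal M_n(\bar\alpha/2,\alpha/2)\sim g(\alpha)n^{|\alpha|^2/2}$.

**Proposition 8.** *For every even $n\ge4$, the measure $\pi_n$ is a multiple of the law of $r$ independent COE matrices of dimension $n-1$.*

*Proof.* **Step 1: orthogonal invariance.** Regard the probes as the very last edges, so that $\mathcal H=\mathcal H_n$. Let $W_m$ still refer to the graph with the probes closed and $m$ other half-edges open.

Define real symmetric matrices $K^k$ by $(1-\hat U_n^k)^{-1}=\frac12+iK^k$. The compression of $R_0$ to $\mathcal H$ is $(S_n^{-1}-P)^{-1}$, and
$$\Sigma(S_n^{-1}-P)^{-1}\Sigma=-\tfrac12+iK.$$
By (6), the same compression is the probe block of $R_m$ plus $\mathcal W_mX_1\mathcal W_m^T$, with $X_1$ independent of the probes. Lemma 7 therefore gives
$$K=K_1+O(m^{-1/3}),\qquad K_1=\Xi X_2\Xi^T,$$
on the event $\mathcal B$ that all entries of $S_{m+n}$ are at most $m^{-1/3}$. Here $X_2$ is real symmetric and independent of the probes. We assume no bound on it.

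By (26), $\tilde W_n=W_mH(K)$, where
$$H(K)=\frac{W_0}{W_m}\exp\mathrm{Re}\sum_k\bar\alpha_k\mathrm{Tr}\ln(\tfrac12+iK^k).$$
Let $\varphi$ be a Lipschitz function of $\hat U_n$, viewed as a function of $K$. For a large constant $C_5$, we claim that as $m\to\infty$,
$$[\tilde W_n\varphi(K)]=\big[W_m\min(H(K_1),m^{C_5})\,\varphi(K_1)\big]+o(1).\tag{28}$$
The complement of $\mathcal B$ contributes $o(1)$ to both sides, by Lemma 5, (7) and (22). On $\mathcal B$ we have $W_m\ge W_{m+n}/2$, so (19) shows that the truncation costs $o(1)$. Finally, $\ln H$ and $\varphi$ are Lipschitz in $K$. This proves (28).

Now fix $m$ and let $l\to\infty$ in Lemma 7. We claim that $\Xi$ may be replaced by a Gaussian in (28), uniformly in $X_2$ and $W_0/W_m$.

Along any sequence, normalise the polynomials $\det(\frac12+i\Xi X_2\Xi^T)$ by their coefficient norms. A subsequence converges to non-zero polynomials, whose zeros form a closed set of Gaussian measure zero. Away from that set, the logarithmic derivatives of the determinants are locally bounded. So are the derivatives of $(\frac12+iK_1)^{-1}$, whose entries are bounded rational functions of bounded degree with these denominators. The integrands are thus bounded and locally equicontinuous off a closed null set, and weak convergence applies.

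For Gaussian $\Xi$, the average is unchanged by $\Xi^k\mapsto o_k\Xi^k$, and so is $H$. Letting $m\to\infty$, we find that $\pi_n$ is invariant under $U^k\mapsto h_kU^kh_k^T$.

**Step 2: special unitary invariance.** The pair $(U_n,\tilde W_n)$ does not depend on how the last half-edges are paired. So Step 1 holds for every pairing $P$.

The Lie algebra $\mathfrak{so}(n-1)$ is maximal in $\mathfrak{su}(n-1)$, because it acts irreducibly on traceless symmetric matrices. Two different pairings give different copies of it. Indeed, each copy preserves only one bilinear form up to scale, and the forms $P-i\gamma$ are distinct with the same non-zero trace.

Hence $\pi_n$ is invariant under $SU(n-1)^r$. Given their determinants, the $U^k$ are therefore independent COE matrices conditioned on those determinants.

**Step 3: the determinants.** Let $n'>n$ and $\ell=\tilde L_n-\tilde L_{n'}$. By (6), $\ell$ depends only on the pairing and on the block of $U_{n'}$ on $\mathcal H_{n'}\ominus\mathcal H_n$. A phase rotation of $\mathcal H_n$ changes the determinant but not this block. By Step 2, under $\pi_{n'}$ the blocks are therefore independent, have their COE law, and are independent of the determinants. For that law, $\ell$ is almost everywhere continuous.

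If $U_{n'}$ is exactly COE, invariance under the unitary group of $\mathcal H_n$ makes $U_n$ a COE matrix independent of the block. By (26),
$$\mathrm{Tr}\ln(1-\hat U_{n'})=\ell+\mathrm{Tr}\ln(1-\hat U_n).$$
So the mean of $e^{a\ell+b\bar\ell}$ is the product (27) restricted to $n-1\le j\le n'-2$. The same identity shows that $\det U_n$ is a fixed phase times $e^{-2i\,\mathrm{Im}\,\ell}\det U_{n'}$.

For integers $j_k$, take $a_k=\bar\alpha_k/2+j_k$ and $b_k=\alpha_k/2-j_k$. Then $2\,\mathrm{Re}\,a_kb_k=|\alpha_k|^2/2-2j_k^2$. Comparing with the case where all $j_k=0$ gives
$$\Big|\int\prod_k(\det U^k)^{-j_k}\,d\pi_n\Big|\le C_{n,j}\,n'^{-2\sum_kj_k^2}\int d\pi_n .$$
Letting $n'\to\infty$ shows that the determinants are independent and uniform. ∎

## 6. The generating function, the mean and the variance of $I_N$

### 6.1. Proof of the theorems

We use the strong Szegő theorem for the COE [19, 20]. If $\psi$ is a smooth real function on the circle with mean zero, the mean of $e^{\mathrm{Tr}\,\psi(U)}$ tends to $\exp(2\sum_{j\ge1}j|\hat\psi_j|^2)$ as the dimension grows. For $\psi(z)=\mathrm{Re}\,\bar\alpha\ln(1+i\gamma z/\rho)$, this limit is $\rho^{|\alpha|^2}$.

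*Proof of Theorem 1.* By (26), $W_0/\tilde W_n$ and $W_n/\tilde W_n$ are bounded, almost everywhere continuous functions of $U_n$. Proposition 8 and (27) give, as $n\to\infty$,
$$[W_0]=(1+o(1))\,[W_n]\prod_kg(\alpha_k)\,(n/\rho_k^2)^{|\alpha_k|^2/2}.$$
Now use (20) and the identity $M/\rho^2=N_E$. This proves Theorem 1 for the configuration model, with $\mathcal A_0$ in place of $\mathcal A$.

Suppose next that a fixed number $j$ of pairs is prescribed. Reveal them first, and choose the probes among the other edges. Since $\Theta_{M-2j}=O_j(1)$, the whole argument applies, and the result is multiplied by the bounded factor $W_{M-2j}/W_M$. If the pairs form vertex-disjoint cycles, (6) shows that a cycle of length $\ell$ multiplies $Z$ by $(1-u^\ell)^2+o(1)$. It thus multiplies $W$ by $1+f(u^\ell)+o(1)$.

The numbers of loops and double edges have the limiting factorial moments of independent Poisson variables with means $q^\ell/2\ell$, $\ell=1,2$. Overlapping cycles contribute $O(1/N)$ to these moments [21]. Under the weight $W$, the means therefore become $q^\ell(1+f(u^\ell))/2\ell$.

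By the method of moments, conditioning on simplicity multiplies $\langle W\rangle$ by $\exp(-\sum_{\ell\le2}q^\ell f(u^\ell)/2\ell)+o(1)$. This turns $\mathcal A_0$ into $\mathcal A$. ∎

*Proof of Theorem 2.* Take $r=1$ and $\alpha=0$. The bounded increment $\mathrm{Im}\,\Delta L$ has the expansion used for $w-1$ in Proposition 4, with $f$ replaced by $2\,\mathrm{Im}\ln(1-z)$. This function has no term $|z|^2$. Sum the analogue of (21), using (19). As $N\to\infty$ and then $n\to\infty$, $\langle\mathrm{Im}\,L_n\rangle$ tends to the first two terms of the stated formula.

By (26), Proposition 8 and the rotation invariance of the COE, $\langle\mathrm{Im}(L_0-L_n)\rangle\to0$. Prescribing disjoint cycles adds $2\,\mathrm{Im}\ln(1-u^\ell)$ for each cycle of length $\ell$.

Let $X$ be the total number of loops and double edges, and insert
$$1_{X=0}=\sum_j(-1)^j\binom Xj .$$
Taking limits term by term subtracts $\sum_{\ell\le2}(q^\ell/\ell)\,\mathrm{Im}\ln(1-u^\ell)$ from the conditional mean, as required.

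It remains to justify the termwise limit. Any $j$ compatible pairs can be imposed by $j$ switchings, so by interlacing they change the mean count by $O(j)$. Also $\langle3^X\rangle=O(1)$. Indeed, $X$ is at most a constant times the largest number of disjoint such cycles, and the expected number of disjoint $j$-sets is at most $C^j/j!$. ∎

### 6.2. The index

Take $r=1$, $E=b$ in the bulk, and $\alpha=it/\pi$ with $t$ real. Theorem 1 reads
$$\big\langle e^{tI_N(-\infty,b)}\big\rangle\sim\mathcal A\,g(it/\pi)\,N_b^{t^2/2\pi^2}\exp\Big(tN\int_{-\infty}^b\rho_{\rm KM}\Big).$$
By local uniformity we may replace $t$ by $t/\sqrt{\ln N}$. The centred and rescaled index therefore converges to a Gaussian, with all moments, and its variance is asymptotic to $\pi^{-2}\ln N$.

Theorem 2 gives its mean up to $o(1)$. The derivative of the correction with respect to $b$ is the density predicted in equation (60) of [5].

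### 6.3. An interval inside the band

For bulk points $a<b$, take $r=2$ and exponents $\mp it/\pi$. Put $\tilde I_N=I_N(a,b)-N\int_a^b\rho_{\rm KM}$. Then, for every real $t$,
$$\big\langle e^{t\tilde I_N}\big\rangle\sim\mathcal A\,g(it/\pi)^2\,(N_aN_b)^{t^2/2\pi^2}.\tag{29}$$
As above, $\tilde I_N$ is asymptotically Gaussian with $\mathrm{Var}\,I_N\sim(2/\pi^2)\ln N$. The Gärtner–Ellis theorem gives, for every fixed $x>0$,
$$\mathbb P\big(\pm\tilde I_N\ge x\ln N\big)=N^{-\pi^2x^2/4+o(1)} .$$

### 6.4. Moments of the Ihara zeta function

For $r=1$ and real $\alpha=s\ge0$, at any non-real point of the critical circle $|u|=q^{-1/2}$,
$$\big\langle|\zeta(u)|^{-s}\big\rangle\sim\mathcal A\,g(s)\,N_E^{s^2/2}.$$
This has the Keating–Snaith form, with cycles in place of primes. A circular ensemble of dimension $N_E$ has the same mean spacing in the angle $\theta$ as the graph.

## 7. Final remarks

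The proof separates the two contributions that [1] distinguishes. While many half-edges are open, the scattering matrix concentrates, and the mean weights of the steps sum to the series over cycles together with a harmonic term. The last few edges see a COE matrix, which fixes the constant that a simple cut-off misses. The factors $n'^{-2j^2}$ in Proposition 8 resemble the oscillating contributions attributed to broken replica symmetry in [22].

The second derivative at $t=0$ of the logarithm of the right side of (29) is
$$\frac1{\pi^2}\Big[\ln(N_aN_b)+2\Big(1+\gamma_{\rm E}-\frac{\pi^2}8\Big)+\sum_{\ell\ge1}\frac2\ell\Big(1_{\ell\ge3}\,q^\ell\arg^2\frac{1-u_b^\ell}{1-u_a^\ell}-1\Big)\Big],$$
where $\gamma_{\rm E}$ is Euler's constant. We expect this to equal $\mathrm{Var}\,I_N(a,b)+o(1)$, but we have not proved it, since convergence for real $t$ does not justify differentiation. An extension of (29) to complex $t$ near zero would settle the question. Merging energies and the band edges are also not treated here.
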